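\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cL}{\mathcal L}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\ad}{\alpha_{\rm d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Lim}{Lim}

\title{Forgetting the first solution: the exact dynamical transition of biased Monte-Carlo in the symmetric binary perceptron}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Metropolis dynamics, started at equilibrium, on the solutions of the symmetric binary perceptron. Each solution is weighted by a function of its margins that vanishes with exponent $p$ at the threshold $\kappa$. For $p>1$ we prove that the overlap with the initial condition converges, as the size and then the number of sweeps diverge, to the largest root of an explicit scalar equation. The dynamics therefore decorrelates in linear time below an explicit density $\ad$, and not above it. This holds for all parameters in the planted ensemble. For independent patterns it holds below $\ad$ and throughout the second-moment regime. As $\kappa\to0$ with a fixed margin profile of Fisher information $J$, we obtain $\ad\sim4\kappa^2\log(1/\kappa)/J$, and to leading order this density separates linear from exponential time in both ensembles. The best profile is that of the core of Barbier's no-memory cluster. For its edge, where $p=1$, we show in the planted ensemble and in the second-moment regime that there is no linear-time phase.
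\end{abstract}

\section{Introduction}

A local dynamics in a rugged landscape may forget its starting point, or it may stay correlated with it for a very long time. The mean-field theory of glasses predicts where one behavior gives way to the other. It asserts that the equilibrium correlation function settles on a plateau, whose height is the largest solution of the one-step replica symmetry breaking equations at Parisi parameter one \cite{KT,Mon}. A related rigorous theory exists on sparse graphs, where one can freeze the boundary of a finite ball \cite{MS}. Spherical spin glasses can be treated through their closed dynamical equations \cite{DS}. Neither tool is available for binary variables under dense hard constraints.

The symmetric binary perceptron (SBP) \cite{APZ} is the simplest model of this kind. Almost all of its solutions are isolated \cite{PX,ALS1}, so an unbiased Monte-Carlo dynamics does not move. Rare wide clusters nevertheless exist at low density \cite{ALS2}. One can try to reach them by giving less weight to solutions with margins close to the threshold \cite{B1,DSBL,MPZ}.

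Barbier \cite{B1} derived such weights from an ensemble of paths of solutions. His no-memory Ansatz describes a delocalized cluster with an edge and a core. He simulated the Metropolis dynamics with an approximation of the edge weight, and measured the time needed to forget the initial condition. This time appeared to diverge near a local instability of the paths. The number of sweeps also grew with the system size, an effect that was reduced when the weight vanished faster at the threshold. A sequel \cite{B2} stresses that the observed transition is sensitive to the choice of weight. This leaves a basic question open: for a given weight, when does the dynamics decorrelate?

We answer it for dynamics started at equilibrium. For weights vanishing like a power $p>1$, we prove the mean-field prediction for the plateau, with no replica assumption. The result covers every density in the planted ensemble. For independent patterns it covers all densities below the transition, as well as the second-moment regime. The scalar equation is the standard physics prediction (see \cite{Hor,MPZ} for perceptrons). We know of no earlier proof of it for a fully connected constraint satisfaction problem.

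The proof never solves the dynamics. It applies the cavity method to the $\sigma$-field of observables that do not change in a bounded number of sweeps. The main step is to build a current on the hypercube which shows that, given these observables, a cavity field is Gaussian, even between hard walls. This combines resolvents, used as in \cite{KV}, with Stein's identity, used for static cavity fields in \cite{Cha}. The matching lower bound comes from slow observables built by message passing.

Sec.~\ref{sec:def} defines the model and states the results. Sec.~\ref{sec:slow} bounds the plateau from above, and Sec.~\ref{sec:amp} from below. Sec.~\ref{sec:edge} compares the edge and core weights. Two comparison estimates are proved in the appendices.

\section{Definitions and main results}\label{sec:def}

\subsection{The model and the biased dynamics}

Let $\xi^1,\dots,\xi^M\in\mathbb R^N$ be the patterns, with $M=\lfloor\alpha N\rfloor$. The margins of $x\in\{\pm1\}^N$ are $w_\mu=\xi^\mu\cdot x/\sqrt N$, and $x$ is a solution if $|w_\mu|\le\kappa$ for all $\mu$. Throughout, $Z$ is a standard Gaussian variable and $\varphi$ is its density. A \emph{weight of exponent} $p\ge1$ is a function
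\[
F(w)=(\kappa^2-w^2)^p\,e^{V(w)}\,\one_{|w|<\kappa},\qquad \E F(Z)=1,
\]
with $V$ even and smooth on $[-\kappa,\kappa]$. The edge weight of \cite{B1} and its parabolic approximation have $p=1$. The core weight and the damped weight in the last appendix of \cite{B1} have $p=2$. We write $\rho=F\varphi$, $b=F'/F$ and $s(w)=\kappa-|w|$.

Set
\[
W(x)=\prod_{\mu\le M}F(w_\mu),\qquad \cZ=2^{-N}\sum_xW(x),\qquad \pi(x)=\frac{W(x)}{2^N\cZ}.
\]
Let $x^i$ be $x$ with spin $i$ flipped. The dynamics starts from $x(0)\sim\pi$ and jumps from $x$ to $x^i$ at rate $c_i=\min\{1,W(x^i)/W(x)\}$. It visits only solutions. One unit of time is a sweep, that is, $N$ attempted flips on average. We study
\[
C_N(t)=x(0)\cdot x(t)/N .
\]

In the \emph{original ensemble} the patterns are independent standard Gaussian vectors. Let $\PP_0$ be the law of such patterns and an independent uniform $x$. The \emph{planted ensemble} is $\PP=W\,\PP_0$. Under $\PP$ the patterns are independent given $x$, and the margins are i.i.d.\ with density $\rho$. Given the patterns, $x$ has law $\pi$. ``With high probability'' (w.h.p.) refers to $N\to\infty$ with all other parameters fixed.

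\subsection{The scalar equation}

Let $p>1$. For $q\in[0,1]$ put $F_q(\omega)=\E F(\omega+\sqrt{1-q}\,Z)$ and $b_q=F_q'/F_q$. Define
\[
R(q)=\E\big[F_q(\sqrt qZ)\,b_q(\sqrt qZ)^2\big],\qquad
\psi(\tau)=\E\tanh(\tau+\sqrt\tau Z)=\E\tanh^2(\tau+\sqrt\tau Z).
\]
Let $(\omega_q)$ be Brownian motion on $[0,1]$ reweighted by $F(\omega_1)$. Then $b_q(\omega_q)=\E[b(\omega_1)\mid\omega_q]$ is a martingale with second moment $R(q)$. Hence $R$ is continuous and nondecreasing, with $R(0)=0$ and $I:=R(1)=\int b^2\rho<\infty$. It\^o's formula and differentiation give, for $q<1$,
\begin{equation}\label{eq:der}
R'(q)=\E\, b_q'(\omega_q)^2,\quad
b_q'(\omega_q)=\frac{{\rm Var}(\omega_1\mid\omega_q)}{(1-q)^2}-\frac1{1-q},\quad
\psi'(\tau)=\E\cosh^{-4}(\tau+\sqrt\tau Z).
\end{equation}
We define
\begin{equation}\label{eq:fp}
q_*=\max\{q\in[0,1]:\ q=\psi(\alpha R(q))\},\qquad
\ad=\inf_{0<q<1}\frac{\psi^{-1}(q)}{R(q)}>0 .
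\end{equation}
Thus $q_*=0$ for $\alpha<\ad$, and $0<q_*<1$ for $\alpha>\ad$.

Finally, for $p\ge1$ and standard Gaussians $w,w'$ of correlation $q$, let
\[
K(q)=\E F(w)F(w'),\qquad B(q)=\E\sqrt{F(w)F(w')},\qquad
\alpha_2=\inf_{0<q\le1}\frac{\log2-\phi^{\rm ent}(q)}{\log K(q)},
\]
where $\phi^{\rm ent}(q)$ is the entropy of a sign with mean $q$. We call $\alpha<\alpha_2$ the second-moment regime.

\subsection{Main results}

\begin{theorem}\label{th:main}
Let $\kappa>0$ and let $F$ be a weight of exponent $p>1$.

(a) In the planted ensemble, for every $\alpha>0$,
\[
\lim_{t\to\infty}\limsup_{N\to\infty}\E\big[(C_N(t)-q_*)^2\big]=0 .
\]

(b) In the original ensemble, if $\alpha<\max(\ad,\alpha_2)$, then $\cZ>0$ w.h.p.\ and the same limit holds.
\end{theorem}

In particular, for $\alpha<\ad$ a $\pi$-typical solution of the original model lies in a delocalized cluster. Indeed, fix $k$ and $\eps$ and consider $x(0),x(t),\dots,x(kt)$ with $t$ large. They show that, w.h.p., the single-flip cluster of $x(0)$ contains $k$ solutions with pairwise overlaps in $[-\eps,\eps]$.

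\begin{theorem}\label{th:trap}
Let $p\ge1$. Consider the planted ensemble, or the original ensemble with $\alpha<\alpha_2$.

(a) Suppose that $\phi^{\rm ent}(q)+\alpha\log B(q)<0$ for some $q\in(0,1)$. Then there is $c>0$ such that w.h.p.\ $C_N(t)\ge q$ for all $t\le e^{cN}$.

(b) Let $p=1$ and $\gamma=\alpha|\rho'(\kappa^-)|/2$. If $t_N\le N^{\gamma-\eps}$ for some $\eps>0$, then $C_N(t_N)\to1$ in probability. If $\gamma>1$, then (a) applies to every $q$ close enough to $1$.
\end{theorem}

\begin{theorem}\label{th:small}
Fix a density $\varrho(y)=(1-y^2)^pe^{V(y)}$ on $[-1,1]$, with $p>1$ and $V$ even and smooth. Let $J=\int\varrho'^2/\varrho$, and choose $F$ so that $\rho(w)=\kappa^{-1}\varrho(w/\kappa)$. Then
\[
\ad=\Big(\frac4J+o(1)\Big)\kappa^2\log\frac1\kappa\qquad(\kappa\to0).
\]
Moreover, let $\alpha=a\kappa^2\log(1/\kappa)$, with $a$ fixed and $\kappa$ small enough. In both ensembles the following holds. If $a<4/J$, the limit of Theorem~\ref{th:main} holds with $q_*=0$. If $a>4/J$, the dynamics w.h.p.\ stays within Hamming distance $\kappa^2N$ of $x(0)$ for a time exponential in $N$.
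\end{theorem}

Wirtinger's inequality for $\sqrt\varrho$ gives $J\ge\pi^2$, with equality only for $\varrho(y)=\cos^2(\pi y/2)$. This is the small-$\kappa$ form of the core distribution of \cite{B1}, and it decorrelates up to $(4/\pi^2+o(1))\kappa^2\log(1/\kappa)$. That is the order at which the multi-overlap gap obstruction of \cite{GKPX} applies. By contrast, the parabolic weight has $\gamma\sim3\alpha/(4\kappa^2)$. It is exponentially trapped from densities of order $\kappa^2$.

\section{The slow observables}\label{sec:slow}

In this section and the next we work in the planted ensemble, with $p>1$. Here we prove
\begin{equation}\label{eq:upper}
\lim_{t\to\infty}\limsup_{N\to\infty}\E\, C_N(t)^2\le q_*^2 .
\end{equation}

\subsection{From the dynamics to a $\sigma$-field}

We take limits in $N$ along a free ultrafilter. By the spectral theorem $\E C_N(t)^2$ is nonincreasing in $t$. If \eqref{eq:upper} failed, it would therefore fail along one subsequence for all $t$, so it is enough to treat an arbitrary ultrafilter.

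Loeb's construction \cite{Loeb} gives a probability space on which every tight sequence $(f_N)$ of functions of $(x,\xi)$ defines a random variable. Joint laws are the limits of the joint laws, and every bounded random variable is represented by a uniformly bounded sequence. We keep the symbols $\PP$ and $\E$ on this space.

We shall vary the weight and forbid some edges $\{x,x^i\}$, by setting $c_i=0$ on them. We call such a choice a \emph{system}. With $\nabla_if=f(x^i)-f(x)$, its generator is $\cL=\sum_ic_i\nabla_i$ and its energy is
\begin{equation}\label{eq:energy}
\cE(f)=\tfrac12\E\sum_ic_i(\nabla_if)^2=\tfrac12\E_0\sum_{i\ \rm allowed}\min\{W(x),W(x^i)\}(\nabla_if)^2 .
\end{equation}
A bounded random variable is \emph{slow} if it has a bounded representative with $\lim\cE(f_N)=0$. By a diagonal argument, it suffices that it be an $L^2$ limit of bounded sequences whose limiting energies tend to zero. The slow variables form an algebra closed under bounded limits. They are therefore the bounded measurable functions of a $\sigma$-field.

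Let $T_\lambda=\lambda(\lambda-\cL)^{-1}$, which is a Markov operator. For bounded $a$, the variable $T_\lambda a$ converges in $L^2$, as $\lambda\to0$, to the conditional expectation of $a$ given this $\sigma$-field. To see this, note that the spectral theorem gives, for $\lambda'<\lambda$,
\[
\|T_\lambda a-T_{\lambda'}a\|^2\le\|T_\lambda a\|^2-\|T_{\lambda'}a\|^2,\qquad \cE(T_\lambda a)\le\lambda\|a\|^2 .
\]
So the limit exists and is slow. For slow $f$ we also have $\E[f(a-T_\lambda a)]=\lim\cE(f,T_\lambda a)/\lambda=0$.

To keep away from the walls, take $\beta\in(\frac1{p+1},\frac12)$. At \emph{level} $\beta$ we allow only the edges whose two ends satisfy $\min_\mu s(w_\mu)\ge N^{-\beta}$. A configuration fails this condition with probability $O(N^{1-\beta(p+1)})=o(1)$. The slow $\sigma$-fields $\cS_\beta$ increase as $\beta$ decreases, and we let $\cS$ be the $\sigma$-field they generate. We write $\Lim$ for the successive limits $N\to\infty$, $\lambda\to0$, $\beta\downarrow\frac1{p+1}$. By martingale convergence, $\Lim T_\lambda a=\E[a\mid\cS]$.

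Choose $u_k\in C_c^\infty(-\kappa,\kappa)$ converging to $b$ in $L^2(\rho)$, and set
\[
Q=\Lim\frac1N\sum_i(T_\lambda x_i)^2,\qquad
\hat Q=\lim_{k\to\infty}\Lim\frac1M\sum_\mu\big(T_\lambda u_k(w_\mu)\big)^2 .
\]
These limits exist in $L^1$, because by symmetry all summands converge at the same rate. They may be random. Symmetry also gives, for bounded continuous $\chi$,
\begin{equation}\label{eq:sym}
\E[\chi(Q,\hat Q)Q]=\E\big[\chi(Q,\hat Q)\,\E[x_1|\cS]^2\big],\qquad
\E[\chi(Q,\hat Q)\hat Q]=\E\big[\chi(Q,\hat Q)\,\E[b(w_1)|\cS]^2\big].
\end{equation}

\begin{proposition}\label{pr:cav}
Almost surely $\hat Q=R(Q)$, $Q=\psi(\alpha\hat Q)$ and $\E[x_1x_2|\cS]=\E[x_1|\cS]\,\E[x_2|\cS]$.
\end{proposition}

This implies \eqref{eq:upper}. Take $a=x_1x_2$. For the unrestricted dynamics,
\[
\E C_N(t)^2-O(1/N)=\E[a\,e^{t\cL}a]\le\E[a\,T_{1/t}a]=\sup_f\big\{2\E[af]-\E f^2-t\,\cE(f)\big\}.
\]
Forbidding edges increases the supremum. The double limit is thus at most $\E[\E[a|\cS]^2]$, which equals $\E Q^2$ by the proposition and symmetry. Finally $Q\le q_*$ by \eqref{eq:fp}.

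\subsection{A current that produces Stein's identity}

For a function $H$, write $\widehat H_i=(H(x)+H(x^i))/2$ for its average on an edge.

\begin{lemma}\label{le:stein}
Consider a system whose disorder contains a standard Gaussian vector $g\in\mathbb R^n$, $n\asymp N$, that is independent of everything else and does not enter the rates. Let $v_1,\dots,v_n$ be uniformly bounded observables that do not depend on $g$ and are permuted transitively by symmetries of the system. Assume that $|v|^2/n$ tends to a constant $\Sigma$, and that the operator norm of $D=(\nabla_iv_k)_{i,k}$ has bounded moments of all orders. Put
\[
H=g\cdot v/\sqrt n,\qquad \bar H=\Lim g\cdot T_\lambda v/\sqrt n,\qquad \Theta=\Lim|T_\lambda v|^2/n .
\]

(i) $\bar H$ and $\Theta$ are $\cS$-measurable. Given the variables that do not depend on $g$, the variables $\bar H$ and $H-\bar H$ are independent centered Gaussians of variances $\Theta$ and $\Sigma-\Theta$.

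(ii) Let $\Phi\in C_c^\infty(\mathbb R)$ and let $f$ be a bounded sequence. Suppose that, at some level, the part of $\cE(f)$ carried by edges with $\widehat H_i\in{\rm supp}\,\Phi$ tends to zero. Then, for all bounded $a$ not depending on $g$,
\begin{align}
&\E\big[f\,\Phi(H)\,(a-\E[a|\cS])\big]=0,\label{eq:ind}\\
&\E\big[f\,\{\Phi(H)(H-\bar H)-(\Sigma-\Theta)\Phi'(H)\}\big]=0 .\label{eq:stein}
\end{align}
\end{lemma}

\begin{proof}
The hypothesis on $f$ persists at lower levels. We can therefore work at a fixed level and let $\beta$ decrease at the end. Let $y=(\lambda-\cL)^{-1}v$. Then $-\cL y=v-T_\lambda v$ and $\cE(y_k)\le C/\lambda$ for every $k$.

(i) The energies of $g\cdot T_\lambda v/\sqrt n$ and $|T_\lambda v|^2/n$ are $O(\lambda)$. The energy of $v\cdot T_\lambda v/n$ is $O(\lambda+\E\|D\|^2/n)$. So $\bar H$, $\Theta$ and the limit $\Theta'$ of $v\cdot T_\lambda v/n$ are measurable for the slow $\sigma$-field. For slow $f'$, in the limit $N\to\infty$,
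\[
\tfrac1n\E\big[f'\,T_{\lambda'}v\cdot(v-T_\lambda v)\big]=\tfrac1n\sum_k\cE(f'T_{\lambda'}v_k,y_k)=O\big(\sqrt{\lambda'/\lambda}\big).
\]
Sending $\lambda'$ and then $\lambda$ to zero gives $\Theta'=\Theta$. This identifies the conditional covariance of $(H,\bar H)$.

(ii) Fix $\lambda$. A \emph{current} is a family $j_i$ with $j_i(x^i)=-j_i(x)$. Reversibility gives
\begin{equation}\label{eq:ibp}
\E\Big[f\sum_ic_ij_i\Big]=-\tfrac12\E\sum_ic_ij_i\nabla_if .
\end{equation}
This tends to zero if $\E\sum c_ij_i^2$ is bounded and $j_i$ vanishes unless $\widehat H_i\in{\rm supp}\,\Phi$.

Suppose that $\theta_i$ does not depend on $g$ and that $\E\sum c_i\theta_i^2\le C$. We claim that
\begin{equation}\label{eq:small}
\sum_ic_i\big(\Phi(\widehat H_i)-\Phi(H)\big)\theta_i\longrightarrow0\quad\text{in }L^1 .
\end{equation}
Expand $\Phi$, use $\nabla H=Dg/\sqrt n$, and average over $g$ first. The sum $\sum c_i\theta_i\nabla_iH$ is centered, with variance at most $\|D\|^2\sum c_i\theta_i^2/n$. The remainder has mean absolute value at most $C\|D\|^2n^{-1}\sqrt N(\sum c_i\theta_i^2)^{1/2}$. By Cauchy--Schwarz both terms are $O(n^{-1/2})$ in $L^1$.

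Now take $\theta_i=\nabla_i(\lambda-\cL)^{-1}a$ and $j_i=\Phi(\widehat H_i)\theta_i$. Equations \eqref{eq:ibp} and \eqref{eq:small} give $\E[f\Phi(H)(a-T_\lambda a)]=0$, and \eqref{eq:ind} follows.

For \eqref{eq:stein}, let $Y=g\cdot y/\sqrt n$ and $\theta_i=\frac1{2n}(v(x)+v(x^i))\cdot\nabla_iy$. We use the current
\[
j_i=\Phi(\widehat H_i)\nabla_iY-\Phi'(\widehat H_i)\theta_i ,
\]
which has $\E\sum c_ij_i^2\le C/\lambda$. The same bound on the remainder gives, in $L^1$,
\[
\sum_ic_i\Phi(\widehat H_i)\nabla_iY=\Phi(H)\cL Y+\tfrac12\Phi'(H)\sum_ic_i\nabla_iH\,\nabla_iY+o(1).
\]
The last sum is a quadratic form in $g$. Its mean over $g$ is $\Gamma=\frac1n\sum c_i\nabla_iv\cdot\nabla_iy$, and its variance is at most $2\|D\|^2\sum c_i|\nabla_iy|^2/n^2$. It therefore equals $\Gamma+o(1)$ in $L^1$. On the other hand, \eqref{eq:small} applied to $\Phi'$ gives
\[
\sum_ic_i\Phi'(\widehat H_i)\theta_i=\Phi'(H)\big(v\cdot\cL y/n+\Gamma/2\big)+o(1).
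\]
The two terms in $\Gamma$ cancel, so
\[
\sum_ic_ij_i=\Phi(H)\cL Y-\Phi'(H)\,v\cdot\cL y/n+o(1).
\]
Insert this in \eqref{eq:ibp} and let $\lambda\to0$.
\end{proof}

Because $\Gamma$ cancels, we never need to know that dynamical quantities are self-averaging.

\subsection{Removing a pattern}

Let $\PP^r$ be the system in which the first pattern is dropped from the weight and from the definition of the levels. Then $\PP=F(w_1)\PP^r$. We apply Lemma~\ref{le:stein} to $\PP^r$ with $g=\xi^1$ and $v=x$. Here $H=w_1$, $\Sigma=1$ and $\|D\|=2$.

By \eqref{eq:energy}, $\cE\le\|F\|_\infty\cE^r$ at each level, so $\cS^r\subset\cS$. Next, let $f$ be slow at some level for the full system, and let $\Phi$ be supported in $(-\kappa,\kappa)$. The event $\max|\xi^\mu_i|>\log N$ contributes $o(1)$ to the energy. Outside this event, $F(w_1)$ is bounded below at both ends of any edge with $\widehat H_i\in{\rm supp}\,\Phi$. So $f$ satisfies the hypothesis of Lemma~\ref{le:stein}(ii).

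Letting $\Phi\to F$ uniformly in \eqref{eq:ind}, we get $\E[a|\cS]=\E^r[a|\cS^r]$ for bounded $a$ not depending on $\xi^1$. Apply this to $x_1$ and $u_k(w_2)$. By symmetry, $Q$ and $\hat Q$ agree $\PP$-a.s.\ with their counterparts for $\PP^r$. In particular they do not depend on $\xi^1$, and $\Theta=Q$.

Let $\nu$ be the conditional law of $w_1$ given $\cS$ under $\PP$. Equation \eqref{eq:stein} says that
\[
(1-Q)(\nu/F)'=-(w-\bar H)\,\nu/F
\]
as distributions on the interval $(-\kappa,\kappa)$. If $Q<1$, then $\nu$ has density proportional to $F(w)e^{-(w-\bar H)^2/(2(1-Q))}$. If $Q=1$, it is the point mass at $\bar H$. In both cases $\E[b(w_1)|\cS]=b_Q(\bar H)$. By \eqref{eq:sym} and Lemma~\ref{le:stein}(i),
\[
\E[\chi(Q,\hat Q)\hat Q]=\E^r\big[\chi(Q,\hat Q)F(w_1)\,b_Q(\bar H)^2\big]=\E[\chi(Q,\hat Q)R(Q)].
\]
Hence $\hat Q=R(Q)$.

\subsection{Removing a spin}

Write $\sigma=x_1$, $g_\mu=\xi_1^\mu$ and $w^0_\mu=w_\mu-\sigma g_\mu/\sqrt N$. Let $\PP^c$ be the system with normalized weight $W^c\propto\prod_\mu F(w_\mu^0)$, and with levels defined through $w^0$. In this system $g$ is an independent Gaussian vector and $\sigma$ flips freely. Put $h=N^{-1/2}\sum_\mu g_\mu b(w^0_\mu)$. The following lemma is proved in App.~\ref{app:spin}.

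\begin{lemma}\label{le:comp}
On the limit space, $\PP=e^{\sigma h-\alpha I/2}\,\PP^c$ and $\cS=\cS^c$.
\end{lemma}

Apply Lemma~\ref{le:stein} to $\PP^c$ with $v_\mu=u_k(w^0_\mu)$. We have $D_{1\mu}=0$, and for $i\ge2$,
\[
D_{i\mu}=-2x_i\xi_i^\mu u_k'(w^0_\mu)/\sqrt N+O\big((\xi_i^\mu)^2/N\big).
\]
The pattern matrix is a Gaussian matrix plus a rank-one term of norm $O(\sqrt N)$. The remainder has Frobenius norm $O(1)$. Both bounds hold in every $L^m$, so the hypothesis on $D$ is met.

Let $k\to\infty$, so that $\sqrt\alpha\,H\to h$ in $L^2(\PP^c)$, and let $\bar h$ be the limit of $\sqrt\alpha\,\bar H$. Under $\PP^c$ and given $\cS$, equation \eqref{eq:stein} shows that $h$ is Gaussian with mean $\bar h$ and variance $\alpha(I-\hat Q^c)$. By \eqref{eq:ind}, it is conditionally independent of the variables not depending on $g$. Flipping $\sigma$ preserves $\PP^c$ and every slow variable. So $\sigma$ is conditionally uniform, and conditionally independent of any bounded $a$ that depends on neither $\sigma$ nor $g$. For such $a$, Bayes' formula and Lemma~\ref{le:comp} give
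\[
\E[a|\cS]=\E^c[a|\cS],\qquad \E[\sigma a|\cS]=\tanh(\bar h)\,\E[a|\cS].
\]
The second identity proves the factorization in Proposition~\ref{pr:cav}. The first gives $Q=Q^c$ and $\hat Q=\hat Q^c$, as before. By Lemma~\ref{le:stein}(i), under $\PP^c$ the variable $\bar h$ is $\mathcal N(0,\alpha\hat Q)$ given $(Q,\hat Q)$. Therefore
\[
\E[\chi(Q,\hat Q)Q]=\E^c\big[\chi(Q,\hat Q)\,e^{-\alpha\hat Q/2}\cosh\bar h\,\tanh^2\bar h\big]=\E[\chi(Q,\hat Q)\psi(\alpha\hat Q)].
\]
This completes the proof of Proposition~\ref{pr:cav}.

\section{Stability of the plateau}\label{sec:amp}

We now prove that $\liminf_N\E C_N(t)\ge q_*$ for every $t$. Together with \eqref{eq:upper}, this gives Theorem~\ref{th:main}(a). Since $\E C_N(t)\ge0$, we may assume $q:=q_*>0$. Put $\tau=\alpha R(q)$ and $d=\alpha\E b_q'(\omega_q)$. The function $b_q$ is Lipschitz by \eqref{eq:der}.

\subsection{Message passing from a noisy copy}

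Let $A$ be the matrix with rows $\xi^\mu/\sqrt N$, and let $z^0\sim\mathcal N(0,\tau I_N)$ be independent noise. Start from $m^0=\tanh(\tau x+z^0)$ and $r^{-1}=0$, and iterate
\[
r^k=b_q\big(Am^k-(1-q)r^{k-1}\big),\qquad m^{k+1}=\tanh\big(A^{\sf T}r^k-d\,m^k\big).
\]
Given the patterns, $m^k$ depends on $x$ only through $\tau x+z^0$.

In the planted ensemble $A=wx^{\sf T}/N+\tilde A(I_N-xx^{\sf T}/N)$. Here $\tilde A$ has i.i.d.\ $\mathcal N(0,1/N)$ entries and is independent of $(x,w)$. Consider the auxiliary iteration
\begin{align*}
e^k&=\tanh(\tau x+z^k)-qx,& \zeta^k&=\tilde Ae^k-(1-q)\tilde r^{k-1},\\
\tilde r^k&=b_q(qw+\zeta^k),& z^{k+1}&=\tilde A^{\sf T}\tilde r^k-d\,e^k,
\end{align*}
with $\tilde r^{-1}=0$. We use primes for a second run with an independent copy of $z^0$.

This is an approximate message passing iteration with Lipschitz nonlinearities and i.i.d.\ side information, so state evolution applies \cite{BM,JM}. It states that, for fixed $k$, the empirical laws of $(w,\zeta^k,\zeta'^k)$ and $(x,z^k,z'^k)$ converge in probability, together with their second moments. In the limit, $(\zeta^k,\zeta'^k)$ is a centered Gaussian pair independent of $w$, with the second moments of $(e^k,e'^k)$. Likewise $(z^{k+1},z'^{k+1})$ is a centered Gaussian pair independent of $x$, with $\alpha$ times the second moments of $(\tilde r^k,\tilde r'^k)$.

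Since $q=\psi(\tau)$, induction shows that $\zeta^k$ has variance $q-q^2$, that $qw+\zeta^k$ has the law of $\omega_q$, and that $z^k$ has variance $\tau$. The constants $1-q$ and $d$ are thus the correct Onsager coefficients. We also have $x\cdot e^k/N\to0$ and $x\cdot\tilde A^{\sf T}\tilde r^k/N\to0$. Gaussian integration by parts gives $w\cdot\tilde r^k/N\to\tau+qd$. Substitute these limits in the formula for $A$, and use $\|\tilde A\|=O(1)$. By induction, $|m^k-qx-e^k|$ and $|r^k-\tilde r^k|$ are $o(\sqrt N)$. Therefore
\begin{equation}\label{eq:se}
x\cdot m^k/N\to q,\qquad |m^k|^2/N\to q,\qquad m^k\cdot m'^k/N\to q_k .
\end{equation}
Here $q_0=q^2$ and $q_{k+1}=U(q_k)$, where $U=U_2\circ U_1$ and
\begin{align*}
U_1(c)&=\alpha\E\, b_q(qw+\zeta)\,b_q(qw+\zeta'),& \E\zeta\zeta'&=c-q^2,\\
U_2(c)&=\E\tanh(\tau+z)\tanh(\tau+z'),& \E zz'&=c .
\end{align*}

We now use the convexity argument of \cite{Bol}. Hermite expansions show that $U$ is increasing and strictly convex on $[q^2,q]$, and $U(q)=q$. By \eqref{eq:der}, $U'(q)=\alpha R'(q)\psi'(\tau)$. This is at most $1$, because $\psi(\alpha R(q'))<q'$ for all $q'>q_*$. Hence $U(c)>c$ for $c<q$, and $q_k\uparrow q$.

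\subsection{The messages are slow}

Let $f(x,\xi)\in\mathbb R^N$ be the average of $m^k$ over $z^0$. Flipping $x_j$ multiplies the density of $\tau x+z^0$ by $\ell_j=\exp(-2x_jz^0_j-2\tau)$. The variables $\ell_j-1$ are independent and centered, with variance $e^{4\tau}-1$. Bessel's inequality gives
\[
\sum_j(\nabla_jf_i)^2\le e^{4\tau}\,{\rm Var}_{z^0}(m_i^k).
\]
By \eqref{eq:se}, the unrestricted energy satisfies $\frac1N\sum_i\cE(f_i)\le e^{4\tau}(q-q_k)+o(1)$.

Use the scalar product $\langle f,f'\rangle=\E[f\cdot f']/N$. Then $\|e^{t\cL/2}x\|^2=\E C_N(t)$, and
\[
\langle x,f\rangle\le\|e^{t\cL/2}x\|\,\|f\|+\|f-e^{t\cL/2}f\| .
\]
By the spectral theorem, the square of the last norm is at most $\frac tN\sum_i\cE(f_i)$. So
\[
q\le\big(q\liminf_N\E C_N(t)\big)^{1/2}+\big(te^{4\tau}(q-q_k)\big)^{1/2}.
\]
Letting $k\to\infty$ proves Theorem~\ref{th:main}(a).

The passage to independent patterns rests on the following fact, proved in App.~\ref{app:cont}.

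\begin{proposition}\label{pr:cont}
Suppose that $p\ge1$ and $\alpha<\alpha_2$, or that $p>1$ and $\alpha<\ad$. Then
\[
\lim_{\eps\to0}\limsup_N\PP_0(\cZ\le\eps)=0 .
\]
\end{proposition}

The planted law of the patterns and the trajectory has density $\cZ$ with respect to the original law. An event of planted probability $\delta$ thus has original probability at most $\delta/\eps+\PP_0(\cZ\le\eps)$. Theorem~\ref{th:main}(b) follows.

\section{Edge and core weights}\label{sec:edge}

\subsection{Trapping and the edge weight}

\begin{proof}[Proof of Theorem~\ref{th:trap}]
By Proposition~\ref{pr:cont} we may work in the planted ensemble.

(a) Let $n=\lfloor(1-q)N/2\rfloor$, and sum over the configurations $x'$ at distance $n$ from $x(0)$. For some $c>0$,
\[
\E\sum_{x'}\sqrt{W(x')/W(x(0))}=\binom Nn B(1-2n/N)^M\le e^{-3cN}.
\]
So w.h.p.\ all these configurations have $W(x')\le e^{-4cN}W(x(0))$. At equilibrium, $\log W$ is a sum of i.i.d.\ variables with exponential moments near zero. It is within $cN$ of its mean except with probability $e^{-c'N}$. The dynamics is stationary and jumps at rate at most $N$. Hence w.h.p.\ $\log W(x(t))$ stays in this window until time $e^{c'N/2}$, and the distance $n$ is not reached.

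(b) Write $1-B(q)=\frac12\E(\sqrt{F(w)}-\sqrt{F(w')})^2$ and $\delta=1-q$. Keep only the region $s(w)\ge\sqrt\delta\log(1/\delta)$ and expand to first order. Near either wall $b^2\rho\sim|\rho'(\kappa^-)|/s$. As $\delta\to0$ we get
\[
1-B(q)\ge(1-o(1))\,\frac\delta4\int_{s\ge\sqrt\delta\log(1/\delta)}b^2\rho
=\Big(\frac{|\rho'(\kappa^-)|}4-o(1)\Big)\delta\log\frac1\delta .
\]
Since $\min(1,u)\le\sqrt u$, the mean flip rate of a spin is at most $B(1-2/N)^M\le N^{-\gamma+o(1)}$. This proves the first claim. The second follows from $\phi^{\rm ent}(q)\sim\frac\delta2\log\frac1\delta$.
\end{proof}

\subsection{The small threshold limit}

\begin{proof}[Proof of Theorem~\ref{th:small}]
Let $\ell=\log(1/\kappa)$. We first bound $\ad$ from below. If $1-q\ge\kappa^2\ell^2$, then \eqref{eq:der} gives $|b'_u|\le1/(1-u)$ for $u\le q$, and so $R(q)\le q/(1-q)$. As $\psi^{-1}(q)\ge q$, the ratio in \eqref{eq:fp} is at least $\kappa^2\ell^2$. If $1-q<\kappa^2\ell^2$, the bound $1-\psi(\tau)\ge\PP(Z<-\sqrt\tau)$ gives $\psi^{-1}(q)\ge(4-o(1))\ell$. Moreover
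\[
R(q)\le R(1)=J/\kappa^2-2+\textstyle\int w^2\rho\le J/\kappa^2 .
\]
Thus $\ad\ge(4/J-o(1))\kappa^2\ell$.

Next take $q=1-\eta\kappa^2/2$ with $\eta\in(0,1)$ fixed. As $\kappa\to0$ we have $\phi^{\rm ent}(q)\sim\eta\kappa^2\ell/2$, and
\[
B(q)\longrightarrow\int\sqrt{\varrho(y)}\;\E\sqrt{\varrho(y+\sqrt\eta Z)}\,dy=1-\eta J/8+o(\eta).
\]
If $a>4/J$, Theorem~\ref{th:trap}(a) therefore applies for $\eta$ small and then $\kappa$ small. By Theorem~\ref{th:main}(a), this also gives the matching upper bound on $\ad$.

Finally, $K$ is an even power series with nonnegative coefficients, so $K(q)-1\le q^2K(1)\le Cq^2/\kappa$. Hence $\alpha_2\ge c\kappa\gg\kappa^2\ell$, and both conclusions hold in the original ensemble too.
\end{proof}

\section{Conclusion}

For weights of exponent $p>1$, the equilibrium dynamics keeps exactly the memory predicted by \eqref{eq:fp}, in the ranges given in Theorem~\ref{th:main}. The transition depends on the weight, so a single instability of paths cannot locate it for all weights. At small $\kappa$ the connected ensemble of \cite{B1} does identify the best profile, which is that of its core. With the edge weight, the growth of the decorrelation time with $N$ persists asymptotically.

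Several questions remain open. We start at equilibrium, and do not prove that annealing from a random configuration reaches it. At fixed $\kappa$ we prove exponential trapping only under the condition of Theorem~\ref{th:trap}(a), although we expect it for all $\alpha>\ad$. For independent patterns, our results above $\ad$ require $\alpha<\alpha_2$. For $p=1$ we give only lower bounds on the decorrelation time.

\appendix

\section{Comparing the systems with and without a spin}\label{app:spin}

We prove Lemma~\ref{le:comp}. Fix a level $\beta$, write $s_\mu=s(w^0_\mu)$, and let $\mathcal A=\{\min_\mu s_\mu\ge N^{-\beta}\}$. Let $\mathcal G$ be the event
\[
\max_{i,\mu}|\xi_i^\mu|\le\log N,\qquad \frac1N\sum_\mu(1+g_\mu^2)\,s_\mu^{-2}\,\one_{s_\mu\ge N^{-\beta}}\le C_0 .
\]
Given $x$, the terms of the sum are i.i.d.\ under both $\PP$ and $\PP^c$. When $|g_\mu|\le\log N$, each contributes at most $2N^{2\beta-1}\log^2N$, and the two laws of a contributing pattern have comparable densities. The total mean is bounded, because $\int s^{-2}\rho<\infty$ for $p>1$. For large $C_0$, Bernstein's inequality shows that $\mathcal G$ fails with probability $o(1/N)$ under both laws. Edges with an end outside $\mathcal G$ thus contribute $o(1)$ to the energy of a bounded sequence, and we ignore them.

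\subsection{The density}

The $j$-th derivative of $b$ is $O(s^{-j-1})$. On $\mathcal A\cap\mathcal G$ we have $|g_\mu|/\sqrt N=o(s_\mu)$. Taylor's formula then gives
\begin{equation}\label{eq:lr}
\log\frac W{W^c}=\sigma h+\frac1{2N}\sum_\mu g_\mu^2\,b'(w^0_\mu)+M\log\E F\big(\sqrt{1-1/N}\,Z\big)+o(1)=\sigma h+O(1).
\end{equation}
Put $\vartheta=\E F''(Z)$. Under $\PP^c$ the second term tends to $\frac\alpha2\int b'\rho=\frac\alpha2(\vartheta-I)$, and the third to $-\frac\alpha2\vartheta$. So $W/W^c$ has limit $e^{\sigma h-\alpha I/2}$, where $h\sim\mathcal N(0,\alpha I)$. This limit has mean one. Hence $W/W^c$ is uniformly integrable and $\PP(W^c=0)\to0$, which proves the first claim.

Averaging over $g$ in \eqref{eq:lr} also gives
\begin{equation}\label{eq:l2}
\E^c\big[(W/W^c)^2\,\one_{\mathcal A\cap\mathcal G}\big]\le C .
\end{equation}

\subsection{The slow variables}

The energy of $h$ may diverge, so we first dominate $h$ by a function of bounded energy. Use a smooth dyadic partition to write $b=\sum_{l\ge0}b^{[l]}$. Here $b^{[l]}$ is supported where $s\asymp2^{-l}$, is $O(2^l)$, and has derivative $O(4^l)$. Put $h_l=N^{-1/2}\sum_\mu g_\mu b^{[l]}(w^0_\mu)$. On $\mathcal A$ only the indices with $2^l\le CN^\beta$ contribute, and we keep only these.

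Rosenthal's inequality gives, for $m\ge4$,
\[
\E^c|h_l|^m\le C_m\big(2^{-l(p-1)m/2}+(2^l/\sqrt N)^{m-2}\big)\le C'_m2^{-2\eta lm},\qquad 4\eta=\min\{p-1,\tfrac1{2\beta}-1\}.
\]
So $\PP^c(|h_l|>2^{-\eta l})\le C'_m2^{-\eta lm}$. Define
\[
\Lambda=\sum_l\big(|h_l|-2^{-\eta l}\big)_+ .
\]
Then $\E^c\Lambda\le C$, and $|h|\le\Lambda+C$ on $\mathcal A$.

As a function of $g$, $\nabla_ih_l$ is a centered Gaussian with variance at most $C16^lN^{-2}\sum_\mu(\xi^\mu_i)^2$. Thus $\sum_i(\nabla_ih_l)^2$ has norm $O(16^l)$ in $L^4(\PP^c)$. The $l$-th term of $\Lambda$ changes along an edge only if $|h_l|>2^{-\eta l}$ at one of its ends. Consider the edges inside $\mathcal A\cap\mathcal G$. By H\"older's inequality and \eqref{eq:l2}, the energy of this term on these edges is at most $C''_m16^l2^{-\eta lm/4}$, for both weights $W^c$ and $W$. For large $m$ the square roots of these bounds are summable. So $\Lambda$ has bounded energy on these edges in both systems.

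Let $\chi_L=(1-\Lambda/L)_+$. It tends to $1$ in probability as $L\to\infty$, and its energy on these edges is $O(L^{-2})$. For bounded $f$,
\[
|\nabla_i(f\chi_L)|\le\min\{\chi_L(x),\chi_L(x^i)\}\,|\nabla_if|+\|f\|_\infty|\nabla_i\chi_L| .
\]
Where the minimum is positive, \eqref{eq:lr} shows that $W$ and $W^c$ agree within a factor $e^{L+C}$ at both ends. So if the energy of $f$ on these edges tends to zero for one weight, the limiting energy of $f\chi_L$ is $O(L^{-2})$ for the other.

Take $\beta'<\beta<\beta''$. On $\mathcal G$, the cavity edges of level $\beta$ contain the full edges of level $\beta'$ and are contained in those of level $\beta''$. Letting $L\to\infty$ gives $\cS_{\beta''}\subset\cS^c_\beta\subset\cS_{\beta'}$. Hence $\cS=\cS^c$.\qed

\section{From the planted to the original ensemble}\label{app:cont}

We prove Proposition~\ref{pr:cont} by adding the patterns one at a time, as in \cite{PX,SS}. Let $W_k$, $\cZ_k$ and $\pi_k$ refer to the first $k$ patterns. Write $q=x\cdot x'/N$, let $\mathbf E$ denote the uniform average over configurations, and let $\langle\cdot\rangle_k$ denote the average over $\pi_k^{\otimes2}$.

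We have $K(q)=1+\vartheta^2q^2/2+O(q^4)$ with $\vartheta=\E[F(Z)(Z^2-1)]$, and $R'(0)=\vartheta^2$. So either hypothesis implies $\alpha\vartheta^2<1$. Recall that $\mathbf Ee^{aNq^2/2}\le(1-a)^{-1/2}$ for $0\le a<1$. We can thus fix $\delta,\eta>0$ such that the $\PP_0$-submartingale
\[
Y_k=\mathbf E\big[W_k(x)W_k(x')\,e^{\delta Nq^2}\,\one_{|q|\le\eta}\big]
\]
satisfies $\E_0Y_M\le C$.

\subsection{Large overlaps}

Call $x$ \emph{good at time} $k$ if $\pi_k(x':|q|>\eta)\le N^{-3}$. We claim that w.h.p.\ the planted configuration is good at all times $k\le M$.

Suppose first that $\alpha<\alpha_2$. The planted mean of $\cZ_k\,\pi_k(x':|q|>\eta)$ is $\mathbf E[K(q)^k\one_{|q|>\eta}]\le e^{-cN}$. Also $\PP(\cZ_k\le e^{-cN/2})\le e^{-cN/2}$. A union bound proves the claim.

Suppose now that $\alpha<\ad$. Extend the planted instance to a density $\alpha'\in(\alpha,\ad)$, and draw $N^4$ samples from each $\pi_k$ with $k\le M$. If $x$ is not good at some time, then w.h.p.\ one sample has $|q|>\eta$. Select the sample $\hat x$ that maximizes the mean of $F(\xi^\mu\cdot\hat x/\sqrt N)$ over the additional patterns. By Hoeffding's inequality, w.h.p.\ all these means are within $o(1)$ of the corresponding $K(q)$, which increases strictly with $|q|$. So $|\hat x\cdot x|/N>\eta/2$.

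However, at density $\alpha'$ any estimator built from the patterns satisfies
\[
\E(\hat x\cdot x/N)^2\le\big(\E\langle q^2\rangle\big)^{1/2}\le\big(\E C_N(t)^2\big)^{1/2}\qquad\text{for every }t.
\]
The first inequality bounds an operator norm by a Frobenius norm, and the second is the spectral theorem. By Theorem~\ref{th:main}(a) the left side tends to zero. This proves the claim.

\subsection{The partition function stays away from zero}

We now work under $\PP_0$. Let $W'_k(x)=W_k(x)$ if $x$ is good at all times up to $k$, and $W'_k(x)=0$ otherwise. By the claim, $\E_0\mathbf EW'_M\to1$. Define a martingale by $S_0=1$ and
\[
\Delta_k=S_{k+1}-S_k=\mathbf E\big[W'_k(x)\,(F(w_{k+1})-1)\big].
\]
Both $S_k-\mathbf EW'_k$ and $\cZ_k-\mathbf EW'_k$ are nonnegative submartingales with final mean $o(1)$. Hence $\max_k|S_k-\cZ_k|\to0$ in probability.

Let $V_k=\mathbf E[W'_k(x)W'_k(x')q^2]$. Since $K(q)-1\le Cq^2$, the conditional variance of $\Delta_k$ is at most $CV_k$. Goodness and Jensen's inequality give
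\[
V_k\le\cZ_k^2\big(\langle q^2\one_{|q|\le\eta}\rangle_k+N^{-3}\big)\le\cZ_k^2\Big(\frac1{\delta N}\log\big(1+Y_k/\cZ_k^2\big)+N^{-3}\Big).
\]
Fix $\eps\in(0,1)$ and $L\ge2$. Let $T$ be the first $k$ at which $S_k\le\eps$, $Y_k>L$ or $|S_k-\cZ_k|>\eps/2$. Put $u(S)=\log(1+1/\max\{S,\eps/2\})$. For $k<T$,
\[
V_k/S_k^2\le\frac CN\big(\log L+u(S_k)\big),
\]
with $C$ independent of $\eps$ and $L$.

Since $F$ is Lipschitz, the squared gradient of $\Delta_k$ in the new pattern is at most
\[
C\,\mathbf E[W'_k(x)W'_k(x')|q|]\le C\cZ_k\sqrt{V_k}.
\]
For $k<T$, Gaussian concentration thus gives $|\Delta_k|\le S_k/2$ except with probability $e^{-c\sqrt N}$, where $c=c(\eps,L)>0$. On the exceptional event, $u(S_{k+1})-u(S_k)-u'(S_k)\Delta_k$ is bounded in terms of $\eps$. Off it, we use Taylor's formula and $u''(S)\le S^{-2}$. For $k<T$ we obtain
\[
\E_0\big[u(S_{k+1})\mid\xi^1,\dots,\xi^k\big]\le u(S_k)+\frac CN\big(\log L+u(S_k)\big)+o(1/N).
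\]
Gronwall's inequality gives $\E_0u(S_{T\wedge M})\le C\log L+o(1)$. Apply Markov's inequality to this, and Doob's inequality to $Y$:
\[
\limsup_N\PP_0(\cZ\le\eps/2)\le\frac CL+\frac{C\log L}{\log(1/\eps)} .
\]
Let $\eps\to0$ and then $L\to\infty$.\qed

\begin{thebibliography}{99}\small
\bibitem{KT} T.~R. Kirkpatrick and D. Thirumalai, $p$-spin-interaction spin-glass models: connections with the structural glass problem, \emph{Phys. Rev. B} 36 (1987).
\bibitem{Mon} R. Monasson, Structural glass transition and the entropy of the metastable states, \emph{Phys. Rev. Lett.} 75 (1995).
\bibitem{MS} A. Montanari and G. Semerjian, Rigorous inequalities between length and time scales in glassy systems, \emph{J. Stat. Phys.} 125 (2006).
\bibitem{DS} A. Dembo and E. Subag, Dynamics for spherical spin glasses: Gibbs distributed initial conditions, preprint (2025).
\bibitem{APZ} B. Aubin, W. Perkins and L. Zdeborov\'a, Storage capacity in symmetric binary perceptrons, \emph{J. Phys. A} 52 (2019).
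\bibitem{PX} W. Perkins and C. Xu, Frozen 1-RSB structure of the symmetric Ising perceptron, \emph{STOC} (2021).
\bibitem{ALS1} E. Abbe, S. Li and A. Sly, Proof of the contiguity conjecture and lognormal limit for the symmetric perceptron, \emph{FOCS} (2021).
\bibitem{ALS2} E. Abbe, S. Li and A. Sly, Binary perceptron: efficient algorithms can find solutions in a rare well-connected cluster, \emph{STOC} (2022).
\bibitem{B1} D. Barbier, Finding the right path: statistical mechanics of connected solutions in constraint satisfaction problems, arXiv:2505.20954.
\bibitem{DSBL} E. Demyanenko, D. Straziota, C. Baldassi and C. Lucibello, Generative diffusion for perceptron problems: statistical physics analysis and efficient algorithms, preprint (2025).
\bibitem{MPZ} E.~M. Malatesta, A. Passalacqua and R. Zecchina, On the robustness of noisy solutions in non-convex neural networks, arXiv:2607.27000.
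\bibitem{B2} D. Barbier, When low-loss paths make a binary neuron trainable: detecting algorithmic transitions with the connected ensemble, arXiv:2601.23241.
\bibitem{Hor} H. Horner, Dynamics of learning for the binary perceptron problem, \emph{Z. Phys. B} 86 (1992).
\bibitem{KV} C. Kipnis and S.~R.~S. Varadhan, Central limit theorem for addit:ive functionals of reversible Markov processes and applications to simple exclusions, \emph{Comm. Math. Phys.} 104 (1986).
\bibitem{Cha} S. Chatterjee, Spin glasses and Stein's method, \emph{Probab. Theory Related Fields} 148 (2010).
\bibitem{GKPX} D. Gamarnik, E.~C. K{\i}z{\i}lda\u{g}, W. Perkins and C. Xu, Algorithms and barriers in the symmetric binary perceptron model, arXiv:2203.15667.
\bibitem{Loeb} P.~A. Loeb, Conversion from nonstandard to standard measure spaces and applications in probability theory, \emph{Trans. Amer. Math. Soc.} 211 (1975).
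\bibitem{BM} M. Bayati and A. Montanari, The dynamics of message passing on dense graphs, with applications to compressed sensing, \emph{IEEE Trans. Inform. Theory} 57 (2011).
\bibitem{JM} A. Javanmard and A. Montanari, State evolution for general approximate message passing algorithms, with applications to spatial coupling, \emph{Inf. Inference} 2 (2013).
\bibitem{Bol} E. Bolthausen, An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model, \emph{Comm. Math. Phys.} 325 (2014).
\bibitem{SS} A. Sah and M. Sawhney, Distribution of the threshold for the symmetric perceptron, \emph{FOCS} (2023).
\end{thebibliography}

\end{document}
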